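# One Telescoping Identity for Baseline Injection: A Short Proof of the Mentor-Baseline Performance-Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning, value estimates taken from another agent (the mentor) can guide a learner (the observer), but estimates that are too high can leave the learner with a suboptimal policy. For Mentor-Baseline Implicit Imitation Learning (MB-I2L), Anonymous (2027) bounds this loss by the baseline optimism accumulated along the learned policy. We give a shorter and more elementary proof of that theorem, with the same assumptions and conclusion. The original proof compares both the baselines and the learned fixed point with the optimal action-value function. We compare them with each other, by applying one classical telescoping identity at two stopping times. This removes the Bellman optimality equation, the monotone iteration and the policy-switching argument. Beyond elementary properties of expectation, only Banach's fixed-point theorem is used.

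## 1 Introduction

A reinforcement learning agent can use another agent's experience without copying its actions. In implicit imitation (Price & Boutilier, 2003), observations of a mentor enter the observer's value updates while the observer continues to optimize its own reward.

MB-I2L (Anonymous, 2027) applies this idea to a single mentor trajectory. It converts the mentor's returns into action baselines and raises the observer's Bellman backup toward any baseline that exceeds it. Its main theorem states that the resulting operator has a unique fixed point, and bounds the loss of a greedy policy by the propagated overestimation of the baselines.

The original proof, the only one we know of, is organized around the optimal action-value function $Q^\star$. One argument bounds the baselines in terms of $Q^\star$. A second places the fixed point above $Q^\star$. A third sums the Bellman residual along the greedy policy.

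We observe that the third argument makes the other two unnecessary, once it is written for an arbitrary policy and stopping time. This yields two contributions.

- We prove the full theorem, for Borel spaces, random rewards and possibly infinite bridges, without using $Q^\star$. The complete proof is in Appendix B.1.
- We show that the loss bound needs only two inequalities in place of the fixed-point equation, so it also covers clipped baseline increments (Appendix C).

## 2 Preliminaries

The setting and definitions are those of Anonymous (2027). We omit the observer superscript $O$. Measurability assumptions are listed in Appendix A.

### 2.1 Mentor and Observer Processes

The observer acts in a Markov decision process (MDP) $(\mathcal S,\mathcal A,R,P,\gamma)$ with $\gamma\in(0,1)$. Its states, actions and uniformly bounded rewards are $S_t$, $A_t$ and $\mathsf R_t$. The terminal state $s_\perp\in\mathcal S$ is absorbing and yields no reward.

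Put $\mathcal F_t:=\sigma(S_0,A_0,\dots,S_t,A_t)$ and $(Pf)(s,a):=\int f(s')\,P(ds'\mid s,a)$. By the definition of an MDP, every bounded measurable $f$ satisfies

$$
\mathbb E[\mathsf R_t+\gamma f(S_{t+1})\mid\mathcal F_t]=(R+\gamma Pf)(S_t,A_t). \tag{1}
$$

Policies are stationary and Markov. We write $\mathbb E^\pi_s$ for expectation under $\pi$ from $S_0=s$, and $\mathbb E^\pi_{s,a}$ when $A_0=a$ is also prescribed. The corresponding expectations of $\sum_{t\ge0}\gamma^t\mathsf R_t$ are $V^\pi(s)$ and $Q^\pi(s,a)$. Their suprema over $\pi$ are $V^\star(s)$ and $Q^\star(s,a)$. The normalized discounted occupancy measure is

$$
d^\pi_{s_0}:=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(S_t\in\cdot\mid S_0=s_0,\pi).
$$

The mentor supplies one fixed trajectory $\{(s^M_m,r^M_m)\}_{m=0}^{T-1}$. We identify each mentor state with its index $m$.

### 2.2 Neighborhoods and Bridges

Let $\mathcal S_{\rm base}$ be the set of nonterminal observer states that have a neighboring mentor state. A rule $\xi:\mathcal S_{\rm base}\to\{0,\dots,T-1\}$ selects one such neighbor. The choice of neighborhoods plays no role in the proof.

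A *bridge* started at $m$ ends when the observer terminates or is matched to a later mentor state. Its endpoint set and duration are

$$
B(m):=\{s\in\mathcal S_{\rm base}:\xi(s)>m\}\cup\{s_\perp\},\qquad
\tau^m:=\inf\{t\ge1:S_t\in B(m)\}.
$$

The duration may be infinite. For a random time $\tau$, define the stopped return

$$
G_\tau(f):=\sum_{0\le t<\tau}\gamma^t\mathsf R_t+\gamma^\tau f(S_\tau). \tag{2}
$$

Throughout, a term $\gamma^\tau f(S_\tau)$ is zero on $\{\tau=\infty\}$.

## 3 Mentor-Baseline Implicit Imitation Learning

We recall the baseline-injection operator, state the theorem, and explain where the new proof saves work.

### 3.1 Baseline Construction and Injection

**State and action baselines.** For $s\in\mathcal S_{\rm base}$, the state baseline is the mentor's return-to-go
$b_{\rm V}(s):=\sum_{k=\xi(s)}^{T-1}\gamma^{k-\xi(s)}r^M_k$, and $b_{\rm V}(s_\perp):=0$. For a fixed behavior policy $\pi_{\rm b}$, the action baseline is

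$$
b^m_{\rm Q}(s,a):=\mathbb E^{\pi_{\rm b}}_{s,a}\big[G_{\tau^m}(b_{\rm V})\big]. \tag{3}
$$

**Baseline injection.** Let $\nu$ be a sub-probability kernel on mentor indices, so that $\nu(m\mid s)\ge0$ and $\sum_m\nu(m\mid s)\le1$. For bounded measurable $Q$, put $\mathcal T^\star Q:=R+\gamma P\big(\sup_aQ(\cdot,a)\big)$ and

$$
(\mathcal T^{\rm BI}_\nu Q)(s,a):=(\mathcal T^\star Q)(s,a)+\sum_m\nu(m\mid s)\big(b^m_{\rm Q}(s,a)-(\mathcal T^\star Q)(s,a)\big)_+, \tag{4}
$$

where $x_+:=\max\{x,0\}$.

### 3.2 Theoretical Properties of Baseline Injection

**Value gaps and performance loss.** The state value gap is $\Gamma^\star:=b_{\rm V}-V^\star$ on $\mathcal S_{\rm base}\cup\{s_\perp\}$. The propagated gap and its weighted positive part are

$$
\Gamma^{m,\star}_{\rm Q}(s,a):=\mathbb E^{\pi_{\rm b}}_{s,a}\big[\gamma^{\tau^m}\Gamma^\star(S_{\tau^m})\big],\qquad
\Gamma^{\nu,\star}_{{\rm Q},+}(s,a):=\sum_m\nu(m\mid s)\big(\Gamma^{m,\star}_{\rm Q}(s,a)\big)_+. \tag{5}
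$$

A policy is *greedy* for $Q$ if, at every $s$, it gives probability one to $\arg\max_aQ(s,a)$.

**Theorem 1** (Performance-loss bound; Anonymous, 2027, Theorem 1)**.** *The operator $\mathcal T^{\rm BI}_\nu$ has a unique bounded measurable fixed point $Q^{\rm BI}_\nu$. For every measurable policy $\pi^\dagger_\nu$ that is greedy for $Q^{\rm BI}_\nu$, and every $s_0$,*

$$
V^\star(s_0)-V^{\pi^\dagger_\nu}(s_0)\le\frac1{1-\gamma}\,
\mathbb E_{s\sim d^{\pi^\dagger_\nu}_{s_0}}\,\mathbb E_{a\sim\pi^\dagger_\nu(\cdot\mid s)}\big[\Gamma^{\nu,\star}_{{\rm Q},+}(s,a)\big]. \tag{6}
$$

The same argument recovers the consequence for baselines that never overestimate.

**Corollary 1** (Optimality preservation; Anonymous, 2027, Corollary 1)**.** *If $\Gamma^\star\le0$ on $\mathcal S_{\rm base}\cup\{s_\perp\}$, then $Q^{\rm BI}_\nu=Q^\star$ and $\pi^\dagger_\nu$ is optimal.*

**Interpretation through the Bellman slack.** Write $Q=Q^{\rm BI}_\nu$ and $V=\sup_aQ(\cdot,a)$. Injection only raises values, so the *slack* $\Delta(s,a)=V(s)-(\mathcal T^\star Q)(s,a)$ is nonnegative. Under any policy, the expected stopped return $G_\tau(V)$ falls short of $V(s)$ by exactly the expected discounted slack accumulated before $\tau$.

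If we never stop, this shows that $V^\star\le V$, and that a policy loses at most its accumulated slack. If we stop at a bridge endpoint, it shows that the baseline exceeds $\mathcal T^\star Q$ by at most the propagated gap. At a greedy action, the slack is precisely the increment in Eq. (4), and the theorem follows.

### 3.3 Comparison with the Original Proof

Table 1 lists the ingredients of the two proofs.

*Table 1: How each step is established.*

| Step | Anonymous (2027, Appendix B.1) | This paper |
|---|---|---|
| Unique fixed point | Contraction | The same contraction |
| Summing the residual | Telescoping along $\pi^\dagger_\nu$ | Telescoping identity at $\tau=\infty$ |
| $V^\star\le V$ | The equation $Q^\star=\mathcal T^\star Q^\star$, monotonicity of $\mathcal T^{\rm BI}_\nu$, and a limit of increasing iterates | The sign of that same formula |
| Bounding the baseline | A policy that switches to an optimal one at the bridge endpoint, its domination by $Q^\star$, and $Q^\star\le\mathcal T^\star Q^{\rm BI}_\nu$ | The same identity at $\tau=\tau^m$ |

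The last two rows of the original proof draw on two results from dynamic programming. One is the Bellman optimality equation. The other is that the optimum over stationary policies also dominates history-dependent policies, which is needed because the switching policy must remember whether the bridge has ended. Both belong to the classical theory (Blackwell, 1965). The present proof uses neither.

## 4 Related Work

**Baselines and lower bounds in value learning.** The closest work is Anonymous (2027), to which the operator, the theorem and the contraction argument are due. Optimality tightening (He et al., 2016) and generalized self-imitation (Tang, 2020) raise value estimates toward multi-step lower bounds on $Q^\star$. Adamczyk et al. (2024) show that clipping the backup between valid bounds preserves its fixed point. MB-I2L differs in allowing baselines above $Q^\star$.

**Telescoping and optimism.** Expressing a value difference as a sum of one-step terms is standard. It underlies potential-based shaping (Ng et al., 1999), the performance difference lemma (Kakade & Langford, 2002), and regret analyses of optimistic algorithms (Osband et al., 2019). For finite MDPs, Xie & Jiang (2020, Theorem 2) bound the loss of a greedy policy by average Bellman residuals. Applying their result here would still leave the residual to be bounded through the bridges. Allowing a stopping time lets one identity perform both tasks.

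**Excessive functions and stopped identities.** Lemma 1 below is a discounted form of the discrete Dynkin formula (see Meyn & Tweedie, 1992). Deducing $V^\star\le V$ from nonnegative slack is the classical argument for excessive functions (see Hordijk, 1974). Related tools based on the optimal value appear in the discrepancy and martingale criteria of Hernández-Lerma & Muñoz de Ozak (1992), and in the rollout bounds of Hansson & Wahlberg (2026). We claim no novelty for these tools. Our contribution is to apply the stopped identity to the injected value function, so that no comparison with $Q^\star$ is needed.

## 5 Conclusion

The MB-I2L performance-loss theorem follows from a contraction estimate and one telescoping identity with a nonnegative summand. The identity is used once without stopping and once at the bridge endpoint. Like the original theorem, the result concerns exact expectations under a fixed behavior policy. We do not treat the entropy-regularized variant or the sampled implementation.

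## References

Jacob Adamczyk, Volodymyr Makarenko, Stas Tiomkin, and Rahul V. Kulkarni. Boosting soft Q-learning by bounding. arXiv:2406.18033, 2024.

Anonymous. Mentor-baseline implicit imitation learning: Guiding reinforcement learning with a single action-free mentor trajectory. Submission to the *International Conference on Learning Representations*, 2027.

David Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

Anders Hansson and Bo Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.

Frank S. He, Yang Liu, Alexander G. Schwing, and Jian Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. arXiv:1611.01606, 2016.

Onésimo Hernández-Lerma and Myriam Muñoz de Ozak. Discrete-time Markov control processes with discounted unbounded costs: Optimality criteria. *Kybernetika*, 28(3):191–212, 1992.

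Arie Hordijk. *Dynamic Programming and Markov Potential Theory*. Mathematical Centre Tracts 51, Amsterdam, 1974.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Sean P. Meyn and Richard L. Tweedie. Stability of Markovian processes I: Criteria for discrete-time chains. *Advances in Applied Probability*, 24:542–574, 1992.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, 1999.

Ian Osband, Benjamin Van Roy, Daniel Russo, and Zheng Wen. Deep exploration via randomized value functions. *Journal of Machine Learning Research*, 20, 2019.

Bob Price and Craig Boutilier. Accelerating reinforcement learning through implicit imitation. *Journal of Artificial Intelligence Research*, 19:569–629, 2003.

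Yunhao Tang. Self-imitation learning via generalized lower bound Q-learning. arXiv:2006.07442, 2020.

Tengyang Xie and Nan Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924, 2020.

## A Notation and Technical Preliminaries

Let $\mathcal B_b$ be the Banach space of bounded measurable functions on $\mathcal S\times\mathcal A$, with the sup norm. We retain the standing assumptions of Anonymous (2027):

- The spaces $\mathcal S$ and $\mathcal A$ are standard Borel.
- The objects $R$, $P$, $\mathcal S_{\rm base}$, $\xi$, $\nu$ and all policies are measurable.
- The operator $\mathcal T^\star$ is well defined as a map from $\mathcal B_b$ to itself.
- There exist a measurable optimal policy and a measurable policy greedy for $Q^{\rm BI}_\nu$.

The optimal policy is needed only to make $V^\star$ measurable. The functions in Eqs. (3) and (5) are then in $\mathcal B_b$, since they are built from expectations of bounded measurable functions of the trajectory. In particular, $\mathcal T^{\rm BI}_\nu$ maps $\mathcal B_b$ to itself. If $Q\in\mathcal B_b$ has a measurable greedy policy $\pi$, then $\sup_aQ(s,a)=\int Q(s,a)\,\pi(da\mid s)$ is measurable in $s$.

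A *stopping time* is a variable $\tau\in\{1,2,\dots,\infty\}$ with $\{t<\tau\}\in\mathcal F_t$ for all $t$. Both $\tau^m$ and the constant $\infty$ are stopping times.

## B Proofs

### B.1 Proof of Theorem 1

We begin with the telescoping identity.

**Lemma 1** (Stopped telescoping identity)**.** *Let $V:\mathcal S\to\mathbb R$ be bounded and measurable, and put $\Delta(s,a):=V(s)-(R+\gamma PV)(s,a)$. For every policy $\pi$ and stopping time $\tau$, with $\mathbb E$ denoting either $\mathbb E^\pi_s$ or $\mathbb E^\pi_{s,a}$,*

$$
V(s)-\mathbb E\big[G_\tau(V)\big]=\mathbb E\sum_{0\le t<\tau}\gamma^t\Delta(S_t,A_t). \tag{7}
$$

*Proof of Lemma 1.* Along every trajectory,

$$
V(S_0)-G_\tau(V)=\sum_{t\ge0}\mathbf 1\{t<\tau\}\,\gamma^t\big(V(S_t)-\mathsf R_t-\gamma V(S_{t+1})\big).
$$

This includes the case $\tau=\infty$, because $\gamma^tV(S_t)\to0$. The terms are bounded by a constant times $\gamma^t$, so we may take expectations term by term. Condition the $t$-th term on $\mathcal F_t$ and apply Eq. (1). ∎

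*Proof of Theorem 1.* For each $(s,a)$, the map $x\mapsto x+\sum_m\nu(m\mid s)(b^m_{\rm Q}(s,a)-x)_+$ is continuous and piecewise linear. Its slopes lie in $[0,1]$, since the weights are nonnegative and sum to at most one. Hence

$$
\|\mathcal T^{\rm BI}_\nu Q_1-\mathcal T^{\rm BI}_\nu Q_2\|_\infty\le\|\mathcal T^\star Q_1-\mathcal T^\star Q_2\|_\infty\le\gamma\|Q_1-Q_2\|_\infty,
$$

and Banach's theorem gives a unique fixed point $Q=Q^{\rm BI}_\nu$ in $\mathcal B_b$.

Apply Lemma 1 to $V:=\sup_aQ(\cdot,a)$. By Eq. (4), its slack satisfies

$$
\Delta=V-\mathcal T^\star Q\ge Q-\mathcal T^\star Q\ge0.
$$

*Take $\tau=\infty$.* For every policy $\pi$,

$$
V(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\Delta(S_t,A_t)\ge0, \tag{8}
$$

so $V^\star\le V$.

*Take $\tau=\tau^m$.* The sum in Eq. (7) is at least its first term. Together with Eqs. (3) and (5), this gives

$$
b^m_{\rm Q}(s,a)-\Gamma^{m,\star}_{\rm Q}(s,a)
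=\mathbb E^{\pi_{\rm b}}_{s,a}\big[G_{\tau^m}(V^\star)\big]
\le\mathbb E^{\pi_{\rm b}}_{s,a}\big[G_{\tau^m}(V)\big]
\le V(s)-\Delta(s,a)=(\mathcal T^\star Q)(s,a). \tag{9}
$$

If $a$ is greedy at $s$, then $V(s)=Q(s,a)$, so Eqs. (4) and (9) yield

$$
\Delta(s,a)=\sum_m\nu(m\mid s)\big(b^m_{\rm Q}(s,a)-(\mathcal T^\star Q)(s,a)\big)_+\le\Gamma^{\nu,\star}_{{\rm Q},+}(s,a). \tag{10}
$$

Substituting this into Eq. (8) with $\pi=\pi^\dagger_\nu$, we obtain

$$
V^\star(s_0)-V^{\pi^\dagger_\nu}(s_0)\le V(s_0)-V^{\pi^\dagger_\nu}(s_0)
\le\mathbb E^{\pi^\dagger_\nu}_{s_0}\sum_{t\ge0}\gamma^t\,\Gamma^{\nu,\star}_{{\rm Q},+}(S_t,A_t). \tag{11}
$$

By the definition of the occupancy measure, the last expression is the right-hand side of Eq. (6). ∎

### B.2 Proof of Corollary 1

*Proof.* The hypothesis gives $\Gamma^{m,\star}_{\rm Q}\le0$ for all $m$, so the right-hand side of Eq. (11) vanishes. Its left-hand side is nonnegative, and therefore $V=V^{\pi^\dagger_\nu}=V^\star$.

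By Eq. (9), every increment in Eq. (4) vanishes, so $Q=\mathcal T^\star Q=R+\gamma PV^\star$. Every policy satisfies $Q^\pi=R+\gamma PV^\pi\le Q$, with equality for $\pi^\dagger_\nu$. Thus $Q=Q^\star$. ∎

## C Interpretation and Refinements

The proof of the loss bound uses little about either the fixed point or the reference value $V^\star$. The following statement records what is needed.

**Proposition 1** (Partial injection and other reference values)**.** *Suppose $Q\in\mathcal B_b$ satisfies*

$$
\mathcal T^\star Q\le Q\le\mathcal T^{\rm BI}_\nu Q
$$

*and has a measurable greedy policy $\pi$. Then $V:=\sup_aQ(\cdot,a)\ge V^\star$. Moreover, for every bounded measurable $W\le V$, Eq. (6) holds for $\pi$ when $\Gamma^\star$ is replaced by $b_{\rm V}-W$ in Eq. (5).*

*Proof.* The lower bound on $Q$ gives $\Delta\ge0$, and hence Eq. (8) and $V\ge V^\star$. Equation (9) holds with $W$ in place of $V^\star$, because $W\le V$. The upper bound on $Q$ gives Eq. (10) with its equality replaced by "$\le$". Equation (11) follows as before. ∎

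The two inequalities on $Q$ hold at any fixed point of the operator obtained by capping each positive part in Eq. (4) at a nonnegative constant. Taking $W=V^\star$ therefore extends Eq. (6) to clipped increments. Taking $Q=Q^{\rm BI}_\nu$ and $W=V^{\tilde\pi}$, for any policy $\tilde\pi$, recovers the reference-policy bound of Anonymous (2027, Corollary 2).
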